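# The exact filter-gain threshold of a vector-feedback gyro-bias observer with scalar gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadrotor controller of Espíndola and Tang corrects the gyro bias with an observer driven by low-pass filtered vector measurements. The known convergence proof requires a filter gain proportional to the largest angular speed of the vehicle. This paper determines the gain that is actually needed when the measurements are noise free. For scalar observer gains, the bias error converges exponentially along every motion of bounded speed if and only if the filter gain is at least the largest eigenvalue of a weighted matrix of the reference vectors. Below this threshold, a periodic coning motion makes the observer diverge. The least destabilizing speed and the worst-case decay rate are found up to factors that depend on the weighted sensor geometry. For matrix gains, the threshold is located within a factor of four. As an application, the undisturbed attitude loop is shown to track almost globally, for generic sensor weights, with gains independent of the initial state and the reference.

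## 1 Introduction

Attitude controllers that feed back vector measurements directly need no reconstruction of the attitude (Tayebi et al., 2013). For tracking with low-cost sensors, the gyro bias must still be removed. Most bias observers use the gyro signal to propagate an estimate of the attitude or of the measured vectors. Such designs converge almost globally on the rotation group (Mahony et al., 2008), and globally, for all positive gains, in a Euclidean space (Martin and Sarras, 2017; Chang and Lee, 2018).

Espíndola and Tang (2022) took another route, which they later used for quadrotor position tracking (Espíndola and Tang, 2025). Each measured vector passes through a first-order filter of gain $\gamma_f$ that is not driven by the gyro. The bias error then obeys a three-dimensional linear equation. Their analysis treats the filter lag as a small perturbation, so $\gamma_f$ must exceed a multiple of the largest angular speed. In closed loop this speed depends on the initial state, and no fixed gain meets the requirement globally. The quadrotor simulations use $\gamma_f=10^4$.

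The error equation is that of a gradient algorithm with a filtered regressor. Such algorithms are classically analyzed by averaging, for sufficiently small adaptation gains (Sethares et al., 1989). High-order tuners (Morse, 1992) require a filter that is fast relative to the squared regressor, but there the filter acts on the parameter estimate. Neither approach tells whether the filter of this observer has to keep up with the vehicle.

This paper shows that it does not. For scalar gains $\Lambda_i=\lambda_iI_3$, weights $k_i$ and reference vectors $r_i$, the noise-free observer converges along all motions of bounded speed exactly when
$$\gamma_f\ \ge\ \lambda_{\max}\Big(\sum_i k_i\lambda_i r_ir_i^T\Big).$$
To the best of our knowledge, neither a speed-independent condition nor a necessary condition was known for this observer. Three further results are obtained:

1. For scalar gains, the worst-case decay rate above the threshold and the critical speed below it are determined up to constant factors.
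2. For matrix gains, the threshold is bracketed within a factor of four.
3. For scalar gains strictly above the threshold, the undisturbed attitude loop needs no condition coupling the observer and controller gains.

The proof writes the bias error as a cross product of two solutions of an auxiliary equation, and measures these solutions in a norm that depends on the filter state. The passage to cross products is the compound-matrix technique (Muldowney, 1990). Decay rates are obtained by adding cross terms to a Lyapunov function, as in Martin and Sarras (2017) and Chang and Lee (2018).

Section 2 recalls the model and the observer, and Section 3 states the problem. Section 4 proves convergence, divergence and the main theorems. Section 5 evaluates the results for the published design, and Section 6 concludes. Three technical proofs are given in the appendices.

## 2 Preliminaries

### 2.1 Notation

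The Euclidean and induced norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and $u^\wedge v=u\times v$. For $B\in\mathbb R^{3\times3}$, let $B^\sharp:=\operatorname{tr}(B)I_3-B^T$. Then
$$(u^\wedge)^Tv^\wedge=(uv^T)^\sharp,\qquad Bu\times v+u\times Bv=B^\sharp(u\times v),\qquad Bu\times Bv=\det(B)B^{-T}(u\times v),\tag{1}$$
the last identity holding for invertible $B$. If $B$ is symmetric, the eigenvalues of $B^\sharp$ are the pairwise sums of those of $B$. Hence $B_1\le B_2$ implies $B_1^\sharp\le B_2^\sharp$. The letter $C$ denotes positive constants that may change between occurrences.

### 2.2 Model and measurements

The attitude $R\in SO(3)$ and angular velocity $\omega$ satisfy
$$\dot R=R\omega^\wedge,\qquad M\dot\omega=(M\omega)^\wedge\omega+\tau,\tag{2}$$
where $M=M^T>0$ is the known inertia and $\tau$ is the torque. A *motion* is a solution of the first equation with continuous $\omega$. The sensors provide
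$$v_i=R^Tr_i,\quad i=1,\dots,n,\qquad \omega_g=\omega+b.$$
The following assumptions are made throughout.

- **Assumption A1.** The $r_i$ are constant unit vectors, at least two of which are noncollinear.
- **Assumption A2.** The bias $b$ is constant, and the measurements are otherwise exact.

No bound on $b$ is required.

### 2.3 The gyro-bias observer

For $k_i>0$, $\Lambda_i=\Lambda_i^T>0$ and $\gamma_f>0$, the observer of Espíndola and Tang (2022, 2025) is
$$\begin{aligned}
\hat b&=\bar b-\sum_i k_i(v_{f,i}^\wedge)^T\Lambda_iv_i,\\
\dot{\bar b}&=K_v\hat\omega+\gamma_f\sum_i k_i(\Lambda_iv_i)^\wedge(v_i-v_{f,i}),\\
\dot v_{f,i}&=\gamma_f(v_i-v_{f,i}),\qquad v_{f,i}(0)=v_i(0),
\end{aligned}\tag{3}$$
where $\hat\omega=\omega_g-\hat b$ and $K_v=\sum_ik_i(v_{f,i}^\wedge)^T\Lambda_iv_i^\wedge$. Since $\dot v_i=v_i^\wedge\omega$, the error $\tilde b=\hat b-b$ satisfies
$$\dot{\tilde b}=-K_v\tilde b.\tag{4}$$
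The unfiltered matrix $K_o(R)=\sum_ik_i(v_i^\wedge)^T\Lambda_iv_i^\wedge$ is positive definite by A1.

The gains are called *scalar* if $\Lambda_i=\lambda_iI_3$ for all $i$. In that case, let $s_1\ge s_2\ge s_3\ge0$ be the eigenvalues of
$$W_\Lambda:=\sum_ik_i\lambda_ir_ir_i^T,$$
and put $w:=s_2+s_3>0$ and $S:=s_1+w$.

## 3 Problem statement

The observer is **$\Omega$-stable** if there are $C,\rho>0$ such that
$$\|\tilde b(t)\|\le Ce^{-\rho(t-t_0)}\|\tilde b(t_0)\|,\qquad t\ge t_0\ge0,$$
along every motion with $\|\omega\|\le\Omega$. The supremum of such $\rho$ is denoted by $\rho^*$. A motion is **destabilizing** if $\limsup_{t\to\infty}t^{-1}\log\|\tilde b(t)\|>0$ for all $\tilde b(0)$ outside a proper subspace.

The objective is to find the filter gains for which the observer is $\Omega$-stable for every $\Omega$. The answer involves
$$\Lambda(u):=\sum_ik_i(r_i^Tu)^2\Lambda_i,\qquad \gamma_-:=\max_{\|u\|=1}\lambda_{\max}(\Lambda(u)),\qquad \gamma_+:=\max_{R\in SO(3)}\lambda_{\max}(K_o(R)).$$
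For scalar gains, $K_o=R^TW_\Lambda^\sharp R$, so that $\gamma_-=s_1$ and $\gamma_+=s_1+s_2$.

**Remark 1 (The known condition).** If $\|\omega\|\le\Omega$, then $\|v_i-v_{f,i}\|\le\Omega/\gamma_f$. For scalar gains this gives $\|K_v-K_o\|\le S\Omega/\gamma_f$, while $K_o\ge wI_3$. The observer is therefore $\Omega$-stable if
$$\gamma_f>S\Omega/w.\tag{5}$$
This is Theorem 3.2 of Espíndola and Tang (2022) for scalar gains.

## 4 Stability analysis

From here on, $\gamma$ abbreviates $\gamma_f$.

### 4.1 Convergence of the observer

**Lemma 1 (A filter-dependent norm).** *Let $Y(t)$ be a continuous matrix with three columns and $\|Y\|^2\le s$. Let $\dot X=\gamma(Y-X)$ with $X(0)=Y(0)$, and put $A=X^TY$ and $G=X^TX$. Suppose that*
$$c>s,\qquad \sigma:=\frac{(c-\gamma)^2}{c}\le c-s.\tag{6}$$
*Then $0\le G\le sI_3$, and $P:=(cI_3-G)^{-1}$ satisfies*
$$\dot P-PA-A^TP\le(\sigma I_3-G)P.\tag{7}$$

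*Proof.* The matrix $X$ is a convex average of past values of $Y$, so $\|X\|^2\le s$. Let $\Pi=cI_3-G$ and $D=G-(c-\gamma)I_3$. The left side of (7) equals $P(\dot G-A\Pi-\Pi A^T)P$. Using $\dot G=\gamma(A+A^T-2G)$ and $AA^T\le sG$,
$$\begin{aligned}
\dot G-A\Pi-\Pi A^T&=AD+DA^T-2\gamma G\\
&=AA^T+D^2-2\gamma G-(A-D)(A-D)^T\\
&\le(c-\gamma)^2I_3-(c-s)G-G\Pi\\
&\le(\sigma I_3-G)\Pi .
\end{aligned}$$
The last step uses (6). Multiplying by $P$ on both sides gives (7). ∎

For scalar gains, let $Y$ and $X$ have rows $\sqrt{k_i\lambda_i}\,v_i^T$ and $\sqrt{k_i\lambda_i}\,v_{f,i}^T$. Then $Y^TY=R^TW_\Lambda R$, and by (1),
$$\|Y\|^2=s_1,\qquad \|Y\|_F^2=S,\qquad K_v=A^\sharp.\tag{8}$$
For a nonzero solution of (4), define
$$p=\tilde b/\|\tilde b\|,\qquad \Gamma=I_3-pp^T,\qquad h=\|X\Gamma\|_F,$$
so that $h^2=p^TG^\sharp p$. The function $h$ may vanish, but the next lemma bounds its mean square from below.

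**Lemma 2 (Excitation of the filtered vectors).** *Let the gains be scalar, $\gamma>s_1^2/S$ and $\|\omega\|\le\Omega$. Then*
$$\int_{t_0}^th^2\,dt'\ge2\rho_0(t-t_0)-1,\qquad \rho_0:=\frac{w^2(\gamma-s_1^2/S)^2}{2S(\gamma+5s_1+\Omega)^2}.\tag{9}$$

The proof is given in Appendix A.

**Proposition 1 (Scalar gains).** *Let $c$ and $\sigma$ satisfy (6) with $s=s_1$. Along every motion,*
$$\|\tilde b(t)\|\le\frac{c}{c-s_1}\exp\Big(\sigma(t-t_0)-\frac12\int_{t_0}^th^2\,dt'\Big)\|\tilde b(t_0)\|.\tag{10}$$
*In particular, the observer is $\Omega$-stable with $\rho^*\ge\rho_0-\sigma$ whenever $\gamma>s_1^2/S$ and $\rho_0>\sigma$.*

*Proof.* Choose solutions $\theta_1,\theta_2$ of $\dot\theta=-A\theta$ with $\theta_1\times\theta_2=\tilde b$ at $t_0$. By (1) and (8), this equality holds at all times.

The vectors $\xi_j=P^{1/2}\theta_j$ solve a common linear equation $\dot\xi=L(t)\xi$. By (7),
$$L+L^T=P^{-1/2}(\dot P-PA-A^TP)P^{-1/2}\le\sigma I_3-G.$$
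By (1), the vector $\beta=\xi_1\times\xi_2=(\det\Pi)^{-1/2}\Pi^{1/2}\tilde b$ satisfies $\dot\beta=L^\sharp\beta$. Consider
$$V:=\|\beta\|^2=\frac{\tilde b^T\Pi\tilde b}{\det\Pi},\qquad \frac{\|\tilde b\|^2}{c^2}\le V\le\frac{\|\tilde b\|^2}{(c-s_1)^2}.$$
Since $\sharp$ preserves the order of symmetric matrices,
$$\dot V=\beta^T(L+L^T)^\sharp\beta\le2\sigma V-\beta^TG^\sharp\beta=\Big(2\sigma-\frac{p^T\Pi G^\sharp p}{p^T\Pi p}\Big)V.$$
The matrices $\Pi$ and $G^\sharp$ differ by a multiple of the identity. Therefore
$$p^T\Pi G^\sharp p-(p^T\Pi p)(p^TG^\sharp p)=\|G^\sharp p\|^2-(p^TG^\sharp p)^2\ge0.$$
Thus $\dot V\le(2\sigma-h^2)V$, which gives (10). The last claim follows from Lemma 2. ∎

**Proposition 2 (Matrix gains).** *If $\gamma>\gamma_+$, the observer is $\Omega$-stable for every $\Omega$, and along every motion*
$$\|\tilde b(t)\|^2\le\frac{\gamma}{\gamma-\gamma_+}\|\tilde b(t_0)\|^2.$$
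*Moreover, $\gamma_+\le4\gamma_-$.*

*Proof.* In this proof, let $Y$ stack the blocks $\sqrt{k_i}\Lambda_i^{1/2}v_i^\wedge$, and let $X$ be its filtered version. Then $Y^TY=K_o$ and $X^TY=K_v$. Apply Lemma 1 with $s=\gamma_+$ and $c=\gamma$. The function $V=\tilde b^TP\tilde b$ satisfies
$$\frac{\|\tilde b\|^2}{\gamma}\le V\le\frac{\|\tilde b\|^2}{\gamma-\gamma_+},\qquad \dot V\le-\frac{\|X\tilde b\|^2}{\gamma},$$
which proves the bound.

Put $x=X\tilde b$ and $y=Y\tilde b$. Then $\dot x=(\gamma I-XX^T)y-\gamma x$, and $\|\dot y\|\le C\|\tilde b\|$ when $\|\omega\|\le\Omega$. Hence
$$\tfrac{d}{dt}(x^Ty)\ge(\gamma-\gamma_+)\,\tilde b^TK_o\tilde b-C\|x\|\|\tilde b\|.$$
The matrix $K_o$ is uniformly positive definite. For small $\epsilon>0$, the function $V-\epsilon x^Ty$ is therefore comparable to $\|\tilde b\|^2$ and has a uniformly negative definite derivative. This proves $\Omega$-stability.

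Finally, for a right-handed orthonormal basis $(e,e',p)$,
$$v_i\times p=(r_i^TRe')e-(r_i^TRe)e'.$$
Consequently $p^TK_op\le2e^T\Lambda(Re')e+2e'^T\Lambda(Re)e'\le4\gamma_-$. ∎

### 4.2 Destabilizing motions

Let $(u_1,u_2,u_3)$ and $(e_1,e_2,e_3)$ be right-handed orthonormal bases of the inertial and body frames. For constants $\nu$ and $N$, define a coning motion by
$$R^T(t)u_j=E(t)m_j(t),\qquad E=\exp(\nu t\,e_3^\wedge),\qquad m_j=\exp(Nt\,e_1^\wedge)e_j.\tag{11}$$
Its speed is $\sqrt{N^2+\nu^2}$, and $v_i=E\sum_j(r_i^Tu_j)m_j$. Up to an exponentially decaying transient, $v_{f,i}=E\sum_j(r_i^Tu_j)f_j$. With $F=\gamma I_3+\nu e_3^\wedge$, these steady-state vectors are
$$f_1=\frac{\gamma(\gamma e_1-\nu e_2)}{\gamma^2+\nu^2},\qquad f_2+\mathrm if_3=\gamma(F-\mathrm iNI_3)^{-1}(m_2+\mathrm im_3).\tag{12}$$
A fast spin thus suppresses $f_2$ and $f_3$. Only the lagging vector $f_1$ remains, and its lag causes the instability.

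**Proposition 3 (Divergence).** *Let $0<\gamma<\gamma_-$.*

*(i) Some periodic motion of the form (11) is destabilizing.*

*(ii) For scalar gains, it can be chosen with speed at most $c_2(1/\gamma-1/s_1)^{-1}$, where $c_2$ does not depend on $\gamma$.*

*Proof.* Write $s=\gamma_-$. Choose the bases so that $\Lambda(u_1)e_3=se_3$, and take $\nu=\sqrt{\gamma(s-\gamma)/2}$. Let $N\to\infty$ through integer multiples of $\nu$.

In steady state, $K_v$ is uniformly bounded and has period $T=2\pi/\nu$. Its terms containing $f_2$ or $f_3$ are $O(1/N)$. Its terms containing $f_1$ together with $m_2$ or $m_3$ have primitives of size $O(1/N)$ on $[0,T]$. By integration by parts and Gronwall's inequality, the monodromy matrix of (4) converges to that of
$$\dot{\tilde b}=-\big((Ef_1)^\wedge\big)^T\Lambda(u_1)(Ee_1)^\wedge\,\tilde b .$$
This equation leaves the plane $e_3^\perp$ invariant. Substituting $\tilde b=E(y_1e_1+y_2e_2)$ gives
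$$\dot y_1=-\nu d\,y_2,\qquad \dot y_2=-\nu y_1-ay_2,\tag{13}$$
where
$$a=\frac{s\gamma^2}{\gamma^2+\nu^2}=\frac{2s\gamma}{s+\gamma},\qquad d=\frac{s\gamma}{\gamma^2+\nu^2}-1=\frac{s-\gamma}{s+\gamma}>0.$$
System (13) has an eigenvalue $\mu>0$, determined by $\mu(\mu+a)=\nu^2d$. Hence, for a fixed large $N$, the steady-state monodromy matrix $\Phi$ has spectral radius greater than one.

It remains to include the filter transient. Choose $r>1$ below this spectral radius and different from the modulus of every eigenvalue. Solving Stein equations on the stable and unstable subspaces of $\Phi/r$ gives a quadratic form $q$, positive somewhere, with $q(\Phi x)\ge r^2q(x)+\|x\|^2$. Thus
$$q(\Phi'x)\ge r^2q(x)\quad\text{for all }x\text{ and all }\Phi'\text{ sufficiently close to }\Phi.\tag{14}$$
The transition matrices of (4) over successive periods are invertible and converge to $\Phi$. Some solution therefore has $q>0$ at the start of a late period, and it grows exponentially by (14). The initial errors without exponential growth form a subspace, which is then proper. This proves (i).

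Item (ii) is proved in Appendix B. ∎

### 4.3 Main results

**Theorem 1 (Exact filter-gain threshold).** *Consider the observer (3) with scalar gains, under Assumptions A1–A2.*

*(i) It is $\Omega$-stable for every $\Omega$ if and only if $\gamma_f\ge s_1$. If $\gamma_f<s_1$, a smooth periodic motion is destabilizing.*

*(ii) If $\gamma_f\ge s_1$, then for every $\Omega\ge0$,*
$$\frac1{74}\Big(\frac wS\Big)^3\frac{w\gamma_f^2}{\gamma_f^2+\Omega^2}\ \le\ \rho^*\ \le\ \frac{w\gamma_f^2}{\gamma_f^2+\Omega^2}.\tag{15}$$
*If $\gamma_f>s_1$, then along every motion, whether its speed is bounded or not,*
$$\|\tilde b(t)\|\le\frac{\gamma_f}{\gamma_f-s_1}\|\tilde b(t_0)\|,\qquad t\ge t_0.\tag{16}$$

*(iii) There are $c_1,c_2>0$, depending only on $s_2/s_1$ and $s_3/s_1$, such that for all $\gamma_f,\Omega>0$,*
$$\frac1{\gamma_f}\le\frac1{s_1}+\frac{c_1}\Omega\ \Longrightarrow\ \text{the observer is }\Omega\text{-stable},$$
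$$\frac1{\gamma_f}\ge\frac1{s_1}+\frac{c_2}\Omega\ \Longrightarrow\ \text{some motion with }\|\omega\|\le\Omega\text{ is destabilizing}.$$

*Proof.* If $\gamma>s_1$, take $c=\gamma$ in Proposition 1. Then $\sigma=0$, which gives (16) and $\rho^*\ge\rho_0$. If $\gamma=s_1$, every $c>s_1$ satisfies (6), and $\sigma\to0$ as $c\downarrow s_1$. Again $\rho^*\ge\rho_0$. Together with Proposition 3-(i), this proves (i).

For $\gamma\ge s_1$, we have $\gamma-s_1^2/S\ge\gamma w/S$ and $(\gamma+5s_1+\Omega)^2\le37(\gamma^2+\Omega^2)$. Substitution in (9) gives the lower bound in (15).

For the upper bound, use (11) with $W_\Lambda u_j=s_ju_j$, $\nu=0$ and $N=\Omega$. Let $f_j$ include the filter transient. Then $f_1=e_1$ and $f_2,f_3\perp e_1$ at all times, so
$$K_ve_1=(s_2f_2^Tm_2+s_3f_3^Tm_3)e_1.$$
By (12), the scalar factor tends to $w\gamma^2/(\gamma^2+\Omega^2)$. This proves (ii).

For (iii), rescale time so that $s_1=1$. The second implication is Proposition 3-(ii). For the first, only $\gamma<1$ needs proof, and the hypothesis reads $\Omega\le c_1\gamma/(1-\gamma)$. For $\gamma>1/2$, the choice
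$$c=\frac{\gamma^2}{2\gamma-1}\qquad\text{gives}\qquad\sigma=c-1=\frac{(1-\gamma)^2}{2\gamma-1},$$
so (6) holds. Near $\gamma=1$, (9) gives $\rho_0\ge C^{-1}(1+\Omega)^{-2}$. Hence there is $\gamma_0<1$ such that $\rho_0>\sigma$ on $[\gamma_0,1)$ whenever $c_1$ is small enough, and Proposition 1 applies. On $(0,\gamma_0]$, condition (5) holds if also $c_1<(1-\gamma_0)w/S$. ∎

The bound (16) does not require a bound on $\omega$, which is what allows the loop to be closed globally. Let $\dot R_d=R_d\omega_d^\wedge$, with $\omega_d$ and $\dot\omega_d$ continuous and bounded. Put $v_{d,i}=R_d^Tr_i$ and
$$\varepsilon=\sum_ik_i(1-v_i^Tv_{d,i}),\qquad z=\sum_ik_iv_i^\wedge v_{d,i},\qquad J=\sum_ik_i(v_{d,i}^\wedge)^Tv_i^\wedge .$$
The attitude controller of Espíndola and Tang is
$$\begin{aligned}
\tau&=M\dot{\hat\omega}_r-(M\hat\omega)^\wedge\omega_r-K_c(\hat\omega-\omega_r)-(\alpha_1I_3+\alpha_2J^T)z,\\
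\omega_r&=\omega_d-\lambda_cz,\qquad \dot{\hat\omega}_r=\dot\omega_d-\lambda_cJ(\hat\omega-\omega_d)-\lambda_cz^\wedge\omega_d .
\end{aligned}\tag{17}$$

**Theorem 2 (Attitude tracking).** *Consider (2), (3) and (17) under A1–A2. Let $K_c=K_c^T>0$, $\lambda_c>0$, $\alpha_2>0$ and $\lambda_a:=\alpha_1-\alpha_2\sum_ik_i>0$. Allow arbitrary initial filter states $v_{f,i}(0)\in\mathbb R^3$.*

*(i) Suppose that the gains are scalar and $\gamma_f>s_1$, or that $\gamma_f>\gamma_+$. From every initial state, all signals are bounded, $\tilde b\to0$ exponentially, $z\to0$ and $\omega-\omega_d\to0$.*

*(ii) Suppose in addition that $\bar W=\sum_ik_ir_ir_i^T$ has distinct eigenvalues. Then exact tracking is locally exponentially stable, and $RR_d^T\to I_3$ for almost every initial state $(R,\omega,\bar b,v_{f,1},\dots,v_{f,n})$.*

*(iii) If $\gamma_f<\gamma_-$, there is a smooth periodic reference for which the zero-error solution is unstable, whatever the controller gains.*

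*Proof.* Let $\tilde\omega=\omega-\omega_r$. Substitution gives the error equations of Espíndola and Tang (2025):
$$\begin{aligned}
M\dot{\tilde\omega}&=(M\omega)^\wedge\tilde\omega-K_c\tilde\omega+G_c\tilde b-(\alpha_1I_3+\alpha_2J^T)z,\\
\dot z&=J(\tilde\omega-\lambda_cz)+z^\wedge\omega_d,\qquad \dot\varepsilon=z^T(\tilde\omega-\lambda_cz).
\end{aligned}\tag{18}$$
Here $G_c=K_c-\omega_r^\wedge M+\lambda_cMJ$ is bounded, as are $z$ and $\varepsilon$. Since $\|J\|\le\sum_ik_i$, the function $U=\frac12\tilde\omega^TM\tilde\omega+\alpha_1\varepsilon+\frac{\alpha_2}2\|z\|^2$ satisfies
$$\dot U\le-\lambda_{\min}(K_c)\|\tilde\omega\|^2-\lambda_c\lambda_a\|z\|^2+C\|\tilde\omega\|\|\tilde b\|.\tag{19}$$

Along a given motion, changing the initial filter states changes $K_v$ by $O(e^{-\gamma t})$. By Gronwall's inequality, this integrable perturbation preserves both uniform boundedness and exponential decay in (4).

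By (16) or Proposition 2, $\tilde b$ is thus bounded on the maximal interval of existence. Then (19) bounds $\tilde\omega$, so the solution is complete and $\omega$ is bounded. Now $\Omega$-stability gives exponential decay of $\tilde b$. Integrating (19) shows that $\tilde\omega$ and $z$ are square integrable. Their derivatives are bounded, so both tend to zero. This proves (i).

Item (ii) is proved in Appendix C.

For (iii), let $R_d$ be the motion in Proposition 3-(i). Fix a large integer $k$ and an initial error $b_0$ for which $q(\tilde b(kT))>0$ along $R_d$. Start the closed loop with $R=R_d$, $\omega=\omega_d$, $v_{f,i}=v_i$ and $\tilde b=\epsilon b_0$. As $\epsilon\to0$, its motion converges to $R_d$ on $[0,kT]$. Hence $q(\tilde b(kT))>0$ for all small $\epsilon\ne0$.

If $\|R-R_d\|\le\delta$ for all time, then $K_v$ stays within $C\delta$ of its value along $R_d$. For a fixed small $\delta$, (14) then forces $\tilde b$ to be unbounded. The errors therefore cannot remain small. ∎

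**Remark 2 (Scope).** Theorem 2 removes condition (5). It also removes the requirement in Espíndola and Tang (2025) that the observer rate exceed $\|G_c\|^2/(4\lambda_{\min}(K_c))$. It concerns the undisturbed attitude loop, and makes no claim about the position loop. The exceptional set in (ii) has measure zero in the full state space, including the filter states.

**Remark 3 (Divergence without tumbling).** For scalar gains, the cone angle can be arbitrarily small. In the definition of $m_j$, replace $(e_1,e_2,e_3)$ by a right-handed orthonormal basis whose first vector is $m=\sin\vartheta\,e_1+\cos\vartheta\,e_3$, with $0<\vartheta\le\pi/2$. The body axis $e_3$ then keeps the angle $\vartheta$ with $u_1$. In the rotating frame, the limit equation has matrix $-\nu e_3^\wedge-s_1(fm^T)^\sharp$, where $f=\gamma F^{-1}m$. Its determinant is
$$\frac{s_1\gamma\nu^2\sin^2\vartheta}{\gamma^2+\nu^2}\,(s_1f^Tm-\gamma).$$
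This is positive because $s_1f^Tm\ge a>\gamma$. The matrix therefore has a positive eigenvalue, and the proof of Proposition 3-(i) applies.

## 5 Numerical example

The values in this section follow from the formulas above. Espíndola and Tang (2025) use $k_i=0.1$, $\Lambda_i=10I_3$ and
$$r_1=[0,0,1]^T,\qquad r_2=[1,1,1]^T/\sqrt3,\qquad r_3=\frac{r_1\times r_2}{\|r_1\times r_2\|}.$$
Thus $(s_1,s_2,s_3)=(1+1/\sqrt3,\ 1,\ 1-1/\sqrt3)$. Condition (5) asks for approximately $\gamma_f>2.11\,\Omega$. The exact condition for all bounded speeds is
$$\gamma_f\ge1+1/\sqrt3\approx1.58\ \mathrm s^{-1}.$$

With $\gamma_f=5$, no motion amplifies the bias error by more than a factor of $1.47$, and Theorem 2-(i) and (ii) apply. With $\gamma_f=1$, the motion (11) with $\nu\approx0.54$ rad/s is destabilizing for large $N$. Its growth rate tends to $\mu\approx0.05\ \mathrm s^{-1}$.

A gain well above the threshold remains useful for fast convergence. By (15), the worst-case rate falls like $\gamma_f^2/\Omega^2$ once $\Omega$ exceeds $\gamma_f$.

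## 6 Conclusion

With scalar gains and exact measurements, the observer (3) converges along all motions of bounded speed precisely when $\gamma_f\ge\lambda_{\max}(W_\Lambda)$. Below this value, the critical speed has order $(1/\gamma_f-1/s_1)^{-1}$. Strictly above it, the observer and the attitude controller can be tuned independently of each other and of the initial state. For general matrix gains the threshold lies between $\gamma_-$ and $\gamma_+\le4\gamma_-$, and its exact value remains open.

## Appendix A. Proof of Lemma 2

By (4) and (8), $\dot p=\Gamma Y^TXp$. Define
$$\psi=\operatorname{tr}(X^TY\Gamma),\qquad \alpha=\|Xp\|^2,\qquad \kappa=p^TX^TYp,\qquad \eta=\|Y\Gamma\|_F^2 .$$
These quantities satisfy
$$\alpha\le s_1,\qquad \eta=S-\|Yp\|^2\ge w,\qquad \|\dot p\|^2\le\alpha\eta,\qquad \|\dot p\|^2+\kappa^2=\|Y^TXp\|^2\le s_1\alpha.\tag{20}$$
Differentiation gives
$$\begin{aligned}
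\dot\psi&=\gamma\eta-\|\dot p\|^2-\gamma\psi+\operatorname{tr}(X^T\dot Y\Gamma)-(X\dot p)^TYp,\\
\dot\alpha&=2\gamma(\kappa-\alpha)+2(Xp)^TX\dot p .
\end{aligned}$$
Here $|\psi|\le\sqrt S\,h$ and $\|\dot Y\|_F\le\sqrt S\,\Omega$. Also $\|X\dot p\|\le s_1h$, because $\dot p=\Gamma\dot p$ and $\|\dot p\|\le s_1$.

Put
$$Q=\psi-\frac{ws_1}{\gamma S}\,\alpha,\qquad B=\sqrt S\,(\gamma+5s_1+\Omega).$$
Since $ws_1/(\gamma S)<w/s_1\le2$,
$$\dot Q+Bh\ \ge\ \gamma\eta-\|\dot p\|^2+\frac{2ws_1}{S}(\alpha-\kappa).$$
By (20), $2s_1\kappa\le s_1^2+\kappa^2\le s_1^2+s_1\alpha-\|\dot p\|^2$. Therefore
$$\begin{aligned}
\dot Q+Bh&\ge\gamma\eta-\frac{s_1}S\|\dot p\|^2+\frac{ws_1}S(\alpha-s_1)\\
&\ge\Big(\gamma-\frac{s_1\alpha}S\Big)\eta+\frac{ws_1}S(\alpha-s_1)\\
&\ge w\Big(\gamma-\frac{s_1^2}S\Big)=:q_0>0 .
\end{aligned}$$
The last step uses $\eta\ge w$ and $\gamma>s_1\alpha/S$. It follows that
$$h^2\ge\frac{2q_0}Bh-\frac{q_0^2}{B^2}\ge\frac{q_0^2}{B^2}-\frac{2q_0}{B^2}\dot Q .$$
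Since $\|X\|_F^2\le S$, the function $Q$ takes values in $[-S-w,S]$, an interval of length at most $3S$. Moreover,
$$\frac{6Sq_0}{B^2}\le\frac{6w\gamma}{(\gamma+5s_1)^2}\le\frac{12s_1\gamma}{20s_1\gamma}<1.$$
Integration gives (9), because $q_0^2/B^2=2\rho_0$. ∎

## Appendix B. Proof of Proposition 3-(ii)

Choose $W_\Lambda u_j=s_ju_j$ and write $\tilde b=Ey$. Up to a coefficient that decays exponentially,
$$\dot y=-(\nu e_3^\wedge+K_1+K')y,\qquad K_1=s_1(f_1e_1^T)^\sharp,\qquad K'=\sum_{j=2,3}s_j(f_jm_j^T)^\sharp .$$
In (12), expand $(F-\mathrm iNI_3)^{-1}=\mathrm iN^{-1}I_3+N^{-2}F+O(N^{-3})$. For $j=2,3$ this gives
$$f_j=O(N^{-1}),\qquad f_j^Tm_j=\frac{\gamma^2}{N^2}+O(N^{-3}),\qquad f_j^Te_1=-\frac{\gamma\nu}{N^2}\,e_2^Tm_j+O(N^{-3}).\tag{21}$$
Hence, uniformly in time and for bounded $\gamma$ and $\nu$,
$$K'=O(N^{-1}),\qquad K'e_1=O(N^{-2}),\qquad e_1^TK'=O(N^{-2}).\tag{22}$$

*Gains near $s_1$.* Use $\nu,a,d,\mu$ from the proof of item (i). As $\gamma\uparrow s_1$, we have $a\to s_1$ and $\mu\sim(s_1-\gamma)^2/(4s_1)$. The matrix $-\nu e_3^\wedge-K_1$ has eigenvalues $\mu$, $-a-\mu$ and $-a$, with eigenvectors
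$$e_1-\frac{\nu}{a+\mu}e_2,\qquad \frac{\nu d}{a+\mu}e_1+e_2,\qquad e_3 .$$
This basis tends to $(e_1,e_2,e_3)$. A left eigenvector for $\mu$ is $e_1-\nu d\,e_2/(a+\mu)$.

Let $\xi=(\xi_1,\xi_\perp)$ be the coordinates of $y$ in this basis, and let $\mathcal E$ be the perturbation of the diagonal system. By (22) and $\nu^2d=\mu(a+\mu)$, for large $t$,
$$\|\mathcal E\|\le C/N,\qquad |\mathcal E_{11}|\le C(N^{-2}+\mu N^{-1}).$$
Thus
$$\tfrac12\tfrac d{dt}\big(\xi_1^2-\|\xi_\perp\|^2\big)\ge(\mu-|\mathcal E_{11}|)\xi_1^2+(a-\|\mathcal E\|)\|\xi_\perp\|^2-2\|\mathcal E\|\,|\xi_1|\,\|\xi_\perp\|.$$
For $\gamma$ near $s_1$, the right side is at least $\frac\mu2\|\xi\|^2$ when $N\ge C'/\sqrt\mu$, with $C'$ independent of $\gamma$. A solution with $\xi_1^2>\|\xi_\perp\|^2$ at a late time then grows exponentially. Taking the least such multiple $N$ of $\nu$ gives a speed $O((s_1-\gamma)^{-1})$.

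*Gains near zero.* Use $\gamma t$ as time. The filter gain becomes one, and $K_1+K'$ is multiplied by $1/\gamma$. Take $\nu=2$ and an even integer $N$ in these units, so that $K_1$ and $K'$ do not depend on $\gamma$.

The matrix $K_1$ has the semisimple double eigenvalue $s_1/5$. It also has a simple eigenvalue zero, with right eigenvector $e_1$ and left eigenvector $e_1-2e_2$. For large $N$, the spectral projections give a smooth periodic basis in which
$$K_1+K'=\operatorname{diag}(\lambda,K_\perp),\qquad K_\perp=\tfrac{s_1}5I_2+O(N^{-1}).$$
The left eigenvector $\ell$ for $\lambda$, normalized by $\ell^Te_1=1$, equals $e_1-2e_2+O(N^{-1})$. By (21) and (22),
$$\lambda=\ell^TK'e_1=\frac1{N^2}\sum_{j=2,3}s_j\big(1-4(e_2^Tm_j)^2\big)+O(N^{-3}).$$
Its time average is $-w/N^2+O(N^{-3})$. Fix $N$ so large that this average is negative and the symmetric part of $K_\perp-\lambda I_2$ is at least $(s_1/10)I_2$.

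In this basis the equation is
$$\dot\xi=\big(-\gamma^{-1}\operatorname{diag}(\lambda,K_\perp)+\mathcal E\big)\xi .$$
For large times, $\|\mathcal E\|\le C$ with $C$ independent of $\gamma$. When $\gamma$ is small, the cone $\|\xi_\perp\|\le\xi_1$ is therefore forward invariant at large times. Inside it, $\dot\xi_1/\xi_1\ge-\lambda/\gamma-2C$, and this lower bound has a positive average. The motion is destabilizing, and its speed in the original time is $\gamma\sqrt{N^2+4}=O(\gamma)$.

*Intermediate gains.* By (14), a motion constructed in item (i) remains destabilizing under small changes of $\gamma$. Any compact subinterval of $(0,s_1)$ is therefore covered by finitely many motions.

The three cases give the bound $c_2\gamma s_1/(s_1-\gamma)$. ∎

## Appendix C. Proof of Theorem 2-(ii)

Let $\tilde R=RR_d^T$. Then $R_dz=\sum_ik_i(\tilde R^Tr_i)\times r_i$. When $\bar W$ has distinct eigenvalues, this function vanishes only at $I_3$ and at the three half-turns about the eigenvectors of $\bar W$ (Tayebi et al., 2013; Espíndola and Tang, 2025, Lemma 1). By item (i), $\tilde R$ converges to one of these four points.

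Fix one of them, $R_*$, and put $H=(R_*\bar W)^\sharp$. This matrix is symmetric, and $\|H\|\le\sum_ik_i$. Its eigenvalues are signed sums of two different eigenvalues of $\bar W$, so none is zero. It is positive definite for $R_*=I_3$, and has a negative eigenvalue along the axis of each half-turn. Since $\lambda_a>0$, the matrix $\Sigma=(\alpha_1I_3+\alpha_2H)H$ has the same signature.

Write $\tilde R=R_*\exp(\chi^\wedge)$. Let $\phi$ be the deviation of the filter states from those generated by (3) along the motion $R_*R_d$. In the coordinates $\zeta=(\chi,\tilde\omega,\tilde b,\phi)$, the linearization at zero is
$$\begin{aligned}
\dot\chi&=-\lambda_cH\chi+R_d\tilde\omega, & M\dot{\tilde\omega}&=\big((M\omega_d)^\wedge-K_c\big)\tilde\omega-R_d^T\Sigma\chi+B_1(t)\tilde b,\\
\dot{\tilde b}&=-K_*(t)\tilde b, & \dot\phi&=-\gamma\phi+B_2(t)\chi ,
\end{aligned}$$
with bounded coefficients. The equation for $\tilde b$ is (4) along $R_*R_d$, so it is uniformly exponentially stable. It therefore has a bounded, uniformly positive definite Lyapunov matrix $P_*(t)$ with $\frac d{dt}(\tilde b^TP_*\tilde b)=-\|\tilde b\|^2$.

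Consider
$$\mathcal Q(t,\zeta)=\tfrac12\tilde\omega^TM\tilde\omega+\tfrac12\chi^T\Sigma\chi+c_3\tilde b^TP_*\tilde b+c_4\|\phi\|^2 .$$
Along the linearization, its first two terms have derivative
$$-\tilde\omega^TK_c\tilde\omega-\lambda_c\chi^T\Sigma H\chi+\tilde\omega^TB_1\tilde b,$$
and $\Sigma H>0$. For large $c_3$ and small $c_4>0$, $\dot{\mathcal Q}$ is thus uniformly negative definite.

Near zero, the Jacobian of the nonlinear system differs from its value at zero by $O(\|\zeta\|)$, uniformly in time. Hence $\mathcal Q(t,\zeta-\zeta')$ also has a uniformly negative definite derivative for any two solutions $\zeta,\zeta'$ in a small ball. For $R_*=I_3$, the form $\mathcal Q$ is positive definite, and taking $\zeta'=0$ gives local exponential stability.

Let $R_*$ be a half-turn. Denote by $Z_k$ the Borel set of states at integer time $k$ whose solutions stay in the ball and converge to zero. For two such solutions, $\mathcal Q(t,\zeta-\zeta')$ is nonincreasing and tends to zero, so it is nonnegative at time $k$. Choose $\chi_-$ with $\chi_-^T\Sigma\chi_-<0$. Every line parallel to $(\chi_-,0,0,0)$ then meets $Z_k$ at most once. By Fubini's theorem, $Z_k$ has measure zero.

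Every solution with $\tilde R\to R_*$ has $\zeta\to0$, and so belongs to $Z_k$ at some time $k$. The flow from time $0$ to time $k$ is a diffeomorphism onto its image. The initial states of these solutions therefore lie in a countable union of null sets. ∎

## References

Chang, D. E. and Lee, T. (2018). A global, continuous, and exponentially convergent observer for gyro bias and attitude of a rigid body. arXiv:1805.04863.

Espíndola, E. and Tang, Y. (2022). Attitude tracking for rigid bodies using vector and biased gyro measurements. arXiv:2208.02437.

Espíndola, E. and Tang, Y. (2025). A perception-feedback position-tracking control for quadrotors. arXiv:2512.03605.

Mahony, R., Hamel, T., and Pflimlin, J.-M. (2008). Nonlinear complementary filters on the special orthogonal group. *IEEE Transactions on Automatic Control*, 53(5):1203–1218.

Martin, P. and Sarras, I. (2017). A global observer for attitude and gyro biases from vector measurements. *IFAC-PapersOnLine*, 50(1):15409–15415.

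Morse, A. S. (1992). High-order parameter tuners for the adaptive control of linear and nonlinear systems. In *Systems, Models and Feedback: Theory and Applications*. Birkhäuser.

Muldowney, J. S. (1990). Compound matrices and ordinary differential equations. *Rocky Mountain Journal of Mathematics*, 20(4):857–872.

Sethares, W. A., Anderson, B. D. O., and Johnson, C. R. (1989). Adaptive algorithms with filtered regressor and filtered error. *Mathematics of Control, Signals, and Systems*, 2:381–403.

Tayebi, A., Roberts, A., and Benallegue, A. (2013). Inertial vector measurements based velocity-free attitude stabilization. *IEEE Transactions on Automatic Control*, 58(11):2893–2898.
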